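# Detectability inside the bulk for the Bethe Hessian of non-uniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Spectral clustering of hypergraphs with the Bethe Hessian requires a regularization parameter η. It is customarily placed at the edge of the non-backtracking bulk, and the method is then expected to share the non-backtracking detectability limit. We ask what other values of η detect when hyperedges of several orders coexist. We answer this for every fixed η > 1 in sparse hypergraph block models with fixed parameters, equal expected community sizes and degrees, and commuting, assortative signal matrices. We determine all eigenvalues that remain bounded away from zero on the negative side. Inside the bulk, a planted direction produces one exactly when its signal, averaged along the escape path of an η-biased random walk on the limiting hypertree, decays more slowly than 1/η per step. The bulk edge is the best choice for uniform hypergraphs, but not in general. With order-dependent affinities, the Bethe Hessian can detect communities when the non-backtracking signal-to-noise ratio is arbitrarily small and the Kesten–Stigum ratio is arbitrarily close to one. We also construct models with any number of competing partitions in which each partition is detected at some η and no η detects two.**

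## Introduction

Spectral methods read community structure from a few eigenvectors of a matrix, and in sparse networks the choice of matrix is decisive. For the stochastic block model, the non-backtracking matrix succeeds down to the Kesten–Stigum threshold [1]. The Bethe Hessian [2] does the same with a smaller, symmetric matrix [3–5]. Its one free parameter η is normally set to the radius of the *bulk*, the disc that contains the uninformative non-backtracking eigenvalues.

Li, Schaub and Peel [6] extended the Bethe Hessian to hypergraphs with hyperedges of mixed orders. They identified its detectability limit with the non-backtracking limit conjectured in [7], and they observed that it favors partitions that keep large hyperedges intact. In their operator, however, η does more than regularize. A hyperedge of order κ enters with the coefficient 1/(η+κ−1), so changing η changes the relative weight of the orders. Do the detectability limit and the order preference belong to the operator, or only to one value of its parameter?

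Previous work does not settle this question. For graphs, Stephan and Zhu [3] and Dong and McKenzie [4, 5] analyzed the negative eigenvalues at the bulk edge. Smaller values of η were proposed for graphs in [9], and the associated non-backtracking eigenvalues were established at large degree in [10]. For non-uniform hypergraphs, Fernandez, Stephan and Zhu [8] proved the non-backtracking limit and reached the Kesten–Stigum bound by weighting each order according to its signal. These results do not describe the hypergraph Bethe Hessian inside the bulk, where the non-backtracking spectrum no longer supplies a bound on the number of negative eigenvalues.

In this work we find the detectability limit of the operator of [6] at every fixed η > 1, under the assumptions stated in the next section. The limit is governed by the harmonic measure of a biased random walk, and we approximate it in closed form, uniformly in the hyperedge orders. Lowering η into the bulk discounts large hyperedges. This can reveal communities far below the non-backtracking limit, and it can change which of several competing partitions is found.

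Our use of a transfer operator built from the tree Green's function is closest to [5], which treats graphs at and above the bulk edge. Inside the bulk we need two further ingredients: a spectral gap for that operator valid for all η > 1, and a direct argument that excludes all other negative outliers. The proofs are in the appendices.

## The Bethe Hessian and the block model

### The operator

Let $\mathcal K$ be a finite set of orders $\kappa\ge2$. Let $D^{(\kappa)}$ and $A^{(\kappa)}$ be the degree matrix and the one-mode projection of the κ-hyperedges, and put $D=\sum_\kappa D^{(\kappa)}$. The Bethe Hessian of [6] is

$$B_\eta=I+\sum_{\kappa\in\mathcal K}\frac{(\kappa-1)D^{(\kappa)}-\eta A^{(\kappa)}}{(\eta-1)(\eta+\kappa-1)} .$$

We work with the positive multiple

$$M=(\eta-1)B_\eta=(\eta-1)I+\sum_e M_e,\qquad M_e=I_e-\frac{\eta}{\eta+|e|-1}\mathbf 1_e\mathbf 1_e^{\top},\tag{1}$$

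where $\mathbf 1_e$ is the indicator vector of the hyperedge $e$ and $I_e=\operatorname{diag}(\mathbf 1_e)$.

### The model

In the hypergraph stochastic block model (HSBM), each of $n$ nodes receives an independent uniform label $\psi_i\in[q]$. Each κ-set is then a hyperedge independently with probability $C^{(\kappa)}_{\psi_{i_1}\dots\psi_{i_\kappa}}/n^{\kappa-1}$, where $C^{(\kappa)}$ is a symmetric nonnegative tensor. All parameters are fixed as $n\to\infty$. We make two assumptions throughout.

**Equal degrees.** The limiting mean κ-degree $d^{(\kappa)}>0$ is the same in all communities. We write $\alpha_\kappa=(\kappa-1)d^{(\kappa)}$ and assume $\alpha=\sum_\kappa\alpha_\kappa>1$.

Let $Q^{(\kappa)}_{bb'}$ be the limiting probability that a random other member of a κ-hyperedge at a node of label $b$ has label $b'$. This signal matrix is symmetric and stochastic.

**Commuting, assortative orders.** The matrices $Q^{(\kappa)}$ have a common eigenbasis $\varphi_1\equiv1,\varphi_2,\dots,\varphi_q$, orthonormal for the uniform measure, with eigenvalues $\theta_a^{(\kappa)}\in[0,1]$.

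We call $\hat\varphi_a=(\varphi_a(\psi_i)/\sqrt n)_{i\le n}$, for $a\ge2$, the *planted directions*. The symmetric HSBM of [6] with $c_{\rm in}\ge c_{\rm out}$ satisfies both conditions on its orders, as does its version with order-dependent $c_{\rm in}^{(\kappa)}\ge c_{\rm out}^{(\kappa)}$. There $\theta_a^{(\kappa)}=(d_{\rm in}^{(\kappa)}-d_{\rm out}^{(\kappa)})/d^{(\kappa)}$ for all $a\ge2$.

### Two reference ratios

For a direction $a$, set

$$\mathrm{SNR}_{\rm NB}=\frac1\alpha\Big(\sum_\kappa\alpha_\kappa\theta_a^{(\kappa)}\Big)^2,\qquad \mathrm{SNR}_{\rm KS}=\sum_\kappa\alpha_\kappa\big(\theta_a^{(\kappa)}\big)^2 .$$

The non-backtracking bulk has radius $\sqrt\alpha$, and direction $a$ yields an eigenvalue outside it when $\mathrm{SNR}_{\rm NB}>1$ [8]. This ratio is the one denoted $\mathrm{SNR}_{\rm BH}$ in [6]. The second ratio gives the Kesten–Stigum bound.

## Detectability limits at every regularization

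**The signal seen by a biased walk.** The local limit of the HSBM is a Galton–Watson hypertree $T$. Each node has a Poisson($d^{(\kappa)}$) number of child κ-hyperedges, and each of these has κ−1 child nodes. Consider a walk on the nodes and hyperedges of $T$, started at the root, that steps to its parent with weight η and to each child with weight 1. The root is given an extra parent, at which the walk is killed.

For $\eta<\sqrt\alpha$ the walk survives with positive probability, as for ordinary trees [11]. It then converges to a ray, whose law is the harmonic measure [12]. Let $\kappa_1,\kappa_2,\dots$ be the orders of the hyperedges along this ray, and define

$$\Phi_a(\eta)=\begin{cases}\displaystyle\eta\lim_{\ell\to\infty}\mathbb E\big[\theta_a^{(\kappa_1)}\cdots\theta_a^{(\kappa_\ell)};\ \text{survival}\big]^{1/\ell},&1<\eta<\sqrt\alpha,\\[2mm] \displaystyle\frac1\eta\sum_\kappa\alpha_\kappa\theta_a^{(\kappa)},&\eta\ge\sqrt\alpha .\end{cases}\tag{2}$$

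The expectation is over both the tree and the walk. Lemma 2 shows that the limit exists.

**Theorem 1.** *Fix $\eta>1$ and let $\mathcal A=\{a\in[q]:\Phi_a(\eta)>1\}$. Under the two assumptions above there are constants $z_a<0$ and $m_a>0$, for $a\in\mathcal A$, such that the following hold in probability.*

1. *The $|\mathcal A|$ smallest eigenvalues of $M$ converge to the numbers $z_a$, with multiplicity. All other eigenvalues are at least $-o(1)$.*
2. *Let $P$ project onto the eigenvectors of these $|\mathcal A|$ outliers. Then $\langle\hat\varphi_a,P\hat\varphi_{a'}\rangle\to m_a\mathbf 1\{a=a'\in\mathcal A\}$. If $\Phi_a(\eta)<1$, the projection of $\hat\varphi_a$ onto all eigenvectors with nonpositive eigenvalue tends to zero.*
3. *If $\mathcal A$ contains some $a\ge2$, randomized rounding of a vector in the range of $P$ gives a set of nodes whose densities in two of the communities differ by at least a positive constant.*

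We say that direction $a$ is *detected at* η when $a\in\mathcal A$. The signal-to-noise ratio of the Bethe Hessian is therefore $\Phi_a(\eta)^2$. At the bulk edge it equals $\mathrm{SNR}_{\rm NB}$, which confirms the limit stated in [6] for $\eta=\sqrt\alpha$. The rule $\eta=\sum_\kappa\sqrt{\alpha_\kappa}$ printed there exceeds $\sqrt\alpha$ when several orders are present, and so gives a smaller ratio.

**A closed-form approximation.** Put $p=0$ if $\eta\ge\sqrt\alpha$. Otherwise let $p\in(0,1)$ be the unique root of

$$(1-p)\sum_\kappa\frac{\alpha_\kappa}{\eta+(\kappa-1)p}=\eta .\tag{3}$$

This is the mean-field survival probability of the walk. Define

$$\bar\Phi_a(\eta)=(1-p)\sum_\kappa\frac{\alpha_\kappa\theta_a^{(\kappa)}}{\eta+(\kappa-1)p}.\tag{4}$$

**Theorem 2.** *Under the same assumptions, let $\theta_{\max}=\max_\kappa\theta_a^{(\kappa)}$. For every $\eta>1$,*

$$\frac{\eta}{\eta+2}\,\bar\Phi_a(\eta)\le\Phi_a(\eta)\le\bar\Phi_a(\eta)+2\theta_{\max},\tag{5}$$

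$$\Phi_a(\eta)\le\min\Big\{\eta\,\theta_{\max},\ \frac1\eta\sum_\kappa\alpha_\kappa\theta_a^{(\kappa)},\ \sqrt{\mathrm{SNR}_{\rm KS}}\Big\}.\tag{6}$$

*If $\theta_a^{(\kappa)}=\theta$ for all κ, then $\Phi_a(\eta)=\theta\min\{\eta,\alpha/\eta\}$.*

The best ratio over η thus lies between $\mathrm{SNR}_{\rm NB}$ and $\mathrm{SNR}_{\rm KS}$. For a uniform hypergraph the bulk edge is optimal. Any gain from a smaller η must come from mixing orders of unequal signal.

## Trade-offs governed by the regularization

Since $\alpha_\kappa$ is asymptotically $\kappa(\kappa-1)/n$ times the number of κ-hyperedges, one such hyperedge contributes to (4) in proportion to

$$\theta_a^{(\kappa)}\,\frac{\kappa(\kappa-1)}{\eta+(\kappa-1)p}.$$

At the bulk edge $p=0$, and a hyperedge counts according to its number of *pairs*. Inside the bulk, a hyperedge with $\kappa\gg\eta/p$ counts only according to its number of *nodes*. The next two results show how large the effect can be. The models they construct have order-dependent affinities.

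### Detection below the non-backtracking limit

**Theorem 3.** *Under the same assumptions, suppose that $2\in\mathcal K$ and $d=d^{(2)}>1$. Let $d'$ be the total mean degree of all other orders. Whatever those orders are,*

$$\Phi_a(\sqrt d)\ge\theta_a^{(2)}\sqrt d\,\Big(1-\sqrt{d'/\sqrt d}-3/\sqrt d\Big).$$

*Consequently, for every $\gamma>0$ there is a two-community HSBM with two orders in which $\mathrm{SNR}_{\rm NB}<\gamma$ and $\mathrm{SNR}_{\rm KS}=1+\gamma$, and the communities are detected at $\eta=\sqrt d$.*

For example, take two communities with $d^{(2)}=16$ and $\theta_2^{(2)}=3/4$. Add uninformative hyperedges of order 1001 with mean degree one. Then $\mathrm{SNR}_{\rm NB}=144/1016\approx0.14$, so nothing informative is detected at the bulk edge $\eta\approx31.9$. At $\eta=4$, equation (3) gives $p<0.38$, and (5) gives $\Phi_2>1.13$.

### Competing partitions

**Theorem 4.** *For every $r\ge2$ there is an HSBM satisfying our assumptions, with $2^r$ communities formed by $r$ independent bipartitions, such that:*

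- *each bipartition is carried by a single hyperedge order;*
- *each bipartition is detected at some $\eta>1$;*
- *no $\eta>1$ detects two of them.*

In the construction, the bulk edge detects the partition carried by the largest order. As η decreases, the partitions appear and disappear one at a time, in decreasing order of hyperedge size.

## Discussion

In a non-uniform hypergraph, the choice of η is also a choice among hyperedge orders. A single outlier at the bulk edge does not show that the Bethe Hessian has nothing to find. Counting outliers along a grid of values of η requires no knowledge of the affinities, and Theorem 1 says what each count means. When the affinities are known, (6) shows that tuning η cannot improve on the Kesten–Stigum bound reached in [8].

Our results have several limits. As in [3, 4], we count only eigenvalues separated from zero, and we analyze randomized rounding rather than k-means. The assumption $\theta_a^{(\kappa)}\ge0$ excludes the order experiment of [6], in which an order can carry a negative signal. Finally, Theorems 1 and 2 cover the symmetric HSBM with one pair $c_{\rm in}\ge c_{\rm out}$ shared by all orders, but we have not determined whether a smaller η lowers the threshold in that special case.

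## A. The limiting hypertree

Write $\zeta=\eta-1$ and $f(x)=x/(\eta+x)$. Constants $C$, and those implicit in $\asymp$, may depend on the model, on η, and on a fixed $\varepsilon>0$ when one is present. "Whp" means with probability tending to one. The *$R$-ball* of a node consists of all hyperedges containing a node at distance less than $R$ from it. Those nodes form its *interior*, and the nodes at distance $R$ form its *boundary*.

We use the following standard facts about the sparse HSBM (see [8] for the coupling with $T$).

- Node averages of a bounded function of the labeled ball of fixed radius converge in probability to its expectation on $T$.
- For $R=o(\log n)$, the $R$-ball of a random node is whp a hypertree with $n^{o(1)}$ nodes.
- Whp all degrees are at most $\log n$.

By the equal-degree assumption, the shape of $T$ is independent of the label of its root $o$. Moreover,

$$\mathbb E[\varphi_a(\psi_o)\varphi_{a'}(\psi_v)\mid T]=\mathbf 1\{a=a'\}\,\theta_a(v),\tag{7}$$

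where $\theta_a(v)$ is the product of $\theta_a^{(|e|)}$ along the path from $o$ to $v$. We write $|v|$ for the length of that path.

### A.1 The Green's function

For any $i\in e$, the Cauchy–Schwarz inequality gives

$$M_e+\zeta I_{e\setminus i}\succeq0 .\tag{8}$$

Taking $i$ to be the parent of $e$ shows that $M\succeq0$ on every finite hypertree. On such a hypertree, for $z\le0$, define from the leaves upward

$$s_e=\sum_{j\text{ child of }e}f(c_j),\qquad c_i=-z+\sum_{e\text{ child of }i}f(s_e),\qquad g_i=\frac1{\zeta+c_i}.\tag{9}$$

Then

$$G_z(o,v):=(M-z)^{-1}_{ov}=g_o\,t(v)=w(v)\,g_v,\qquad t(v)=\prod_{(e,j)}\frac{\eta}{(\eta+s_e)(\eta+c_j)},\tag{10}$$

where the product runs over the steps of the path from $o$ to $v$, and $w(v):=t(v)g_o/g_v$.

To see this, solve $(M-z)x=\delta_o$ by elimination. Put $y_e=\eta\sum_{l\in e}x_l/(\eta+|e|-1)$. Once its descendants are eliminated, a child $j$ of $e$ satisfies $(\eta+c_j)x_j=y_e$. Summing over $j$ gives $y_e=\eta x_i/(\eta+s_e)$ for the parent $i$. Hence $e$ adds $f(s_e)$ to the diagonal entry of $i$.

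We may also run (9) on an $R$-ball with prescribed boundary values $g_u\in[0,1/(\zeta-z)]$. This replaces the diagonal term $\zeta-z$ at $u$ by $1/g_u$, and $g_u=0$ deletes that row and column. On the infinite tree $T$ we take zero boundary values and let $R\to\infty$. The $c_i$ then decrease to limits satisfying (9), and $G_z(o,v)$ increases to the value (10). We write $c$ and $g$ for random variables distributed as $c_o$ and $g_o$.

**Lemma 1.** *Let $z\le-\varepsilon$ and $\varrho=\eta/(\eta+\varepsilon)$. On every hypertree and for all boundary values at depth $R$,*

$$\sum_{|u|=R}w(u)^2\le C\varrho^R .$$

*Changing the boundary values changes $g_o$ by at most $C\varrho^R$.*

*Proof.* Let $t_{ej}$ be one factor in (10). Summing over the children and grandchildren of a node $i$,

$$\sum_{e,j}t_{ej}^2\,c_j(\eta+c_j)=\sum_e\frac{\eta^2s_e}{(\eta+s_e)^2}\le\eta c_i\le\varrho\,c_i(\eta+c_i).$$

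Iterate this, and use $c_j(\eta+c_j)\asymp g_j^{-2}$ for $c_j\ge\varepsilon$. This proves the first claim. The second follows because $\partial c_i/\partial c_j=t_{ej}^2$, so that $\partial g_o/\partial g_u=w(u)^2$. ∎

### A.2 The transfer operator

For $X\ge0$ define an operator on $C[0,1/\zeta]$ by

$$(H_Xh)(g)=\frac{h(Z)}{\sqrt\eta\,(1+Xb)},\qquad b=\frac{1+g}{\eta},\quad Z=\frac b{1+Xb}.$$

Since $\zeta+f(c_j)=\eta/(1+g_j)$, two applications of the map $g\mapsto Z$ carry the value $g_j$ of a child to the value $g_i$ of its parent node. The first uses $X=s_e-f(c_j)$ and the second uses $X=c_i-f(s_e)$. The two prefactors multiply to $t_{ej}g_i/g_j$.

Let $S_\kappa$ be a sum of κ−2 independent copies of $f(c)$, and set

$$L=L_{a,z}=\sum_\kappa\alpha_\kappa\theta_a^{(\kappa)}\;\mathbb E[H_{S_\kappa}]\;\mathbb E[H_c].$$

Marking one point of a Poisson process leaves the law of the others unchanged. Hence, for bounded $k$,

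$$\mathbb E\sum_{|v|=\ell}\theta_a(v)\,w(v)\,k(g_v)=\mathbb E\big[k(g)\,(L^\ell1)(g)\big].\tag{11}$$

In particular,

$$F_\ell(z):=\mathbb E\sum_{|v|=\ell}\theta_a(v)G_z(o,v)=\mathbb E[g\,(L^\ell 1)(g)].$$

Let $\mathcal C$ be the cone of positive functions χ on $[0,1/\zeta]$ such that χ is nonincreasing and $(1+g)\chi(g)$ is nondecreasing. Each of them satisfies $\max\chi\le(\eta/\zeta)\min\chi$. Also $H_X\mathcal C\subset\mathcal C$, because $Z$ increases with $g$ and $(1+g)H_X\chi=\sqrt\eta\,Z\chi(Z)$.

One consequence is used below. As a function of the boundary value $g_u$, the weight $w(u)$ lies in $\mathcal C$. Its value $w^0(u)$ at $g_u=0$ therefore satisfies

$$w(u)\le w^0(u)\le(\eta/\zeta)\,w(u).\tag{12}$$

If all $\theta_a^{(\kappa)}$ vanish, then $L=0$ and we put $\Lambda_a=0$. Otherwise the following holds.

**Lemma 2.** *Let $z\le0$.*

*(a) $L$ has an eigenfunction $\chi\in\mathcal C$ with eigenvalue $\Lambda_a(z)>0$. Uniformly in $\ell$ and $z$, $F_\ell(z)\asymp\Lambda_a(z)^\ell\,\mathbb Eg$.*

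*(b) $\Lambda_a$ is continuous, convex and strictly increasing on $(-\infty,0]$, and tends to zero at $-\infty$. Moreover $\Lambda_a\le\eta$ and $\Lambda_a(0)=\Phi_a(\eta)$.*

*(c) The finite signed measures ν with $\nu L=\nu$ form a space of dimension at most one. This space is trivial unless $\Lambda_a(z)=1$.*

*Proof.* (a) The functions in $\mathcal C$ with $\chi(0)=1$ are 1-Lipschitz and form a compact convex set. Schauder's theorem gives a fixed point of $\chi\mapsto L\chi/(L\chi)(0)$. Since $\chi\asymp1$, we get $L^\ell1\asymp\Lambda_a^\ell$.

(b) By induction in (9), all $c_i$ and $s_e$ are concave and nondecreasing in $-z$. So $G_z(o,v)$ is log-convex and nondecreasing in $z$, and the same holds for $F_\ell$ and $\Lambda_a$. The bound $t_{ej}\le1/(\eta-z)$ gives $\Lambda_a(z)\le\alpha/(\eta-z)$. Together these facts give strict monotonicity, and continuity for $z<0$.

As $z\uparrow0$ we have $c_i(z)\downarrow c_i(0)$, since this limit and the limit in $R$ are both infima. Thus $F_\ell(z)\uparrow F_\ell(0)$, and (a) gives continuity at zero.

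Next, (9) gives $\sum_{e,j}t_{ej}c_j=\eta(c_i+z)$. Iterating, and applying (11) with $k=cg=1-\zeta g$, we obtain

$$\mathbb E[cg\,(L^\ell1)(g)]=\mathbb E\Big[g_o\sum_{|v|=\ell}\theta_a(v)t(v)c_v\Big]\le\eta^\ell\,\mathbb E[cg].\tag{13}$$

Hence $\Lambda_a(z)\le\eta$ for $z<0$, and by continuity for $z=0$.

Now let $z=0$. Jensen's inequality gives $\mathbb Ec\le\sum_\kappa d^{(\kappa)}f((\kappa-1)f(\mathbb Ec))$. The right side is a strictly concave function of $\mathbb Ec$ with slope $\alpha/\eta^2$ at zero. By (3), its largest fixed point is $\bar c=\eta p/(1-p)$. Therefore

$$\mathbb Ec\le\bar c,\qquad \mathbb Ef(c)\le f(\bar c)=p .\tag{14}$$

If $\eta\ge\sqrt\alpha$, then $c=0$ and $t(v)=\eta^{-|v|}$, which gives the second line of (2).

If $\eta<\sqrt\alpha$, then $c$ is not almost surely zero, since otherwise $\Lambda_1(0)=\alpha/\eta>\eta$. First-step analysis identifies $f(c_i)$ and $f(s_e)$ as the probabilities that the walk started at $i$ or $e$ never visits its parent. The limiting ray passes from $i$ to $e$ with probability $f(s_e)/c_i$, and from $e$ to $j$ with probability $f(c_j)/s_e$. So the walk survives with a ray through $v$ with probability

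$$\eta^{-|v|}\,\frac{t(v)c_v}{\eta+c_o}.$$

Since $1/(\eta+c_o)\asymp g_o$, the equality in (13) shows that the expectation in (2) is $\asymp(\Lambda_a(0)/\eta)^\ell$.

(c) Let $\bar H=\mathbb E H_X$ for any random $X\ge0$. We claim that for $\chi\in\mathcal C$ and 1-Lipschitz $h$, the ratio $\bar H(\chi h)/\bar H\chi$ is $1/\eta$-Lipschitz.

The ratio equals $\tilde{\mathbb E}h(Z)$, where $\tilde{\mathbb E}$ is the expectation tilted by $Z\chi(Z)$. We have $\partial_bZ=Z^2/b^2$, and $\tau:=\partial_b\log(Z\chi(Z))$ lies in $[0,1/b]$. For almost every $b$,

$$\big|\partial_b\tilde{\mathbb E}h(Z)\big|=\Big|\tilde{\mathbb E}\Big[h'(Z)\frac{Z^2}{b^2}+(h(Z)-h(b))(\tau-\tilde{\mathbb E}\tau)\Big]\Big|\le\tilde{\mathbb E}\Big[\frac{Z^2}{b^2}+1-\frac Zb\Big]\le1,$$

because $0<Z\le b$. Since $db/dg=1/\eta$, the claim follows.

The operator $L$ is a constant multiple of a product of two operators $\bar H$. Hence $\mathcal Ph=L(\chi h)/(\Lambda_a\chi)$ contracts Lipschitz constants by the factor $\eta^{-2}$. Suppose that $\nu L=\nu$ and $\nu(\chi)=0$. For Lipschitz $h$,

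$$\nu(\chi h)=\Lambda_a^\ell\,\nu(\chi\,\mathcal P^\ell h)=O\big((\Lambda_a/\eta^2)^\ell\big)\to0,$$

so $\nu=0$. Finally, $\nu(\chi)=\Lambda_a\nu(\chi)$ forces $\nu(\chi)=0$ unless $\Lambda_a=1$. ∎

For $a\in\mathcal A$, we define $z_a<0$ by $\Lambda_a(z_a)=1$.

## B. Existence of the outliers

**Lemma 3.** *There is a constant $C_0$ such that whp $M\succeq C_0^{-1}D-C_0I$, for the hypergraph and all its sub-hypergraphs. For all $\varepsilon,\gamma>0$ there is $\delta>0$ such that whp every unit eigenvector $x$ with eigenvalue at most $-\varepsilon$ satisfies $\sum_{i\in S}x_i^2\le\gamma$ whenever $|S|\le\delta n$.*

*Proof.* Put $Y(S)=\sum_e(|e\cap S|-1)_+$. For $|S|=s$ and $u=n/s$, independence gives

$$\mathbb Eu^{Y(S)}\le\exp\Big(C\sum_{j=2}^{\max\mathcal K}s\,(us/n)^{j-1}\Big)\le e^{Cs}.$$

So the expected number of $s$-sets with $Y(S)\ge(1+\gamma')s$ is at most $(C(s/n)^{\gamma'})^s$. For each $\gamma'>0$ there is thus $\delta'>0$ such that whp $Y(S)\le(1+\gamma')|S|$ for all $|S|\le\delta'n$. As there are $O(n)$ hyperedges, whp also $Y(S)\le C|S|$ for all $S$.

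Given $x$, let $i(e)$ maximize $|x_i|$ on $e$. Then

$$\sum_e\sum_{j\in e\setminus i(e)}x_j^2=\int_0^\infty Y(\{i:x_i^2>y\})\,dy .$$

By (8), $x^\top Mx\ge-\gamma'\zeta\|x\|^2$ whenever $x$ has at most $\delta'n$ nonzero entries. The matrix $M_e+\eta I_{e\setminus i}$ is positive definite on $\mathbb R^e$, so the same identity also gives the first assertion.

For the second we use the IMS localization formula [13] on a logarithmic scale. Let $Mx=\lambda x$ with $\lambda\le-\varepsilon$, and note that $x^\top Dx\le C$. Let $\xi_i$ be $\ell^{-1}\log(\sqrt n|x_i|)-1$, clipped to $[0,1]$. The vector $\xi x$ has at most $e^{-2\ell}n$ nonzero entries, and

$$\langle\xi x,M\xi x\rangle=\lambda\|\xi x\|^2-\tfrac12\sum_{i\ne j}M_{ij}x_ix_j(\xi_i-\xi_j)^2 .$$

Since $|x_ix_j|\log^2|x_i/x_j|\le x_i^2+x_j^2$, the last term is at most $Cx^\top Dx/\ell^2$ in absolute value. Take $\gamma'=\varepsilon/(2\zeta)$ and $\ell$ large. Then $\|\xi x\|^2\le C/\ell^2$, and so

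$$\sum_{i\in S}x_i^2\le C/\ell^2+e^{4\ell}|S|/n .$$

Choose $\ell$ and then δ. ∎

**Lemma 4.** *The spectral measure of $M$ at the pair $(\hat\varphi_a,\hat\varphi_{a'})$ converges vaguely in probability to $\mathbf 1\{a=a'\}\mu_a$, with $\mu_a$ deterministic. If $\Phi_a>1$, then $\mu_a(\{z_a\})>0$. If $\Phi_a\le1$, then $\mu_a((-\infty,0))=0$. If $\Phi_a<1$, then also $\mu_a(\{0\})=0$.*

*Proof.* Write $M-z=\Delta-W$ with $\Delta=(\zeta-z)I+D$. The matrix $W$ is positive semidefinite and has nonnegative entries. For fixed $z\le-C_0-1$, Lemma 3 gives $W\preceq(1-\gamma)\Delta$ for some $\gamma>0$. So the series

$$(M-z)^{-1}=\sum_m(\Delta^{-1}W)^m\Delta^{-1}$$

converges geometrically in norm.

The row sums of $\Delta^{-1}W$ are at most η. Hence each term, tested against $\hat\varphi_a$ and $\hat\varphi_{a'}$, is an average of a bounded local function. By (7) and monotone convergence on $T$,

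$$\langle\hat\varphi_a,(M-z)^{-1}\hat\varphi_{a'}\rangle\to\mathbf 1\{a=a'\}\sum_\ell F_\ell(z).$$

Convergence of Stieltjes transforms on a half-line gives the vague convergence.

We claim that for all $z<0$,

$$\int\frac{\mu_a(d\lambda)}{(\lambda-z)_+}=\sum_\ell F_\ell(z)\asymp\frac{\mathbb Eg}{(1-\Lambda_a(z))_+},\qquad\text{with }1/0=\infty .\tag{15}$$

Fix $z_0<-C_0-1$. On $[z_0,0)$ both sides of the equality are power series in $z-z_0$ with nonnegative coefficients. For the right side, this follows by expanding the resolvent of each truncation of $T$, which is positive semidefinite, and letting $R\to\infty$ monotonically. The two series are finite and equal near $z_0$, so they agree throughout. The comparison in (15) is Lemma 2(a).

If $\Phi_a\le1$, then (15) is finite for all $z<0$, so there is no negative mass. If $\Phi_a<1$, it stays bounded as $z\uparrow0$, so there is no atom at zero. If $\Phi_a>1$, it is finite for $z<z_a$. It is also at least a constant times $1/(z_a-z)$ near $z_a$, because $\Lambda_a$ is locally Lipschitz. This forces an atom at $z_a$. ∎

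## C. Absence of further outliers

Fix $\varepsilon>0$, and put

$$J=[-C_0,-\varepsilon],\qquad R_n=\lfloor(\log n)^{2/3}\rfloor,\qquad\delta_n=(\log n)^{-2}.$$

Let $N(E)$ be the number of eigenvalues of $M$ that are at most $E$. Call a node $u$ *regular* if its $R_n$-ball is a hypertree. For regular $u$, let $g_u(z)$ be the value of (9) on this finite hypertree. For other nodes put $g_u(z)=1/(\zeta-z)$.

These functions of $z\in J$ are bounded and $\varepsilon^{-2}$-Lipschitz. They lie in a compact set $\mathcal F\subset C(J)$, the closure of the functions arising from finite hypertrees.

### C.1 A cavity identity

Call an interval $\mathcal I$ *admissible* for $\lambda\in J$ if $[\lambda-\delta_n,\lambda+\delta_n]\subset\mathcal I\subset(-\infty,-\varepsilon/2]$. For such a pair, set $\Gamma=\mathbf 1_{\mathcal I^c}(M)(M-\lambda)^{-1}$.

**Lemma 5.** *Consider any hypergraph with degrees at most $\log n$. Uniformly in $(\lambda,\mathcal I)$, we have $\Gamma_{uu}=g_u(\lambda)+o(1)$ for all regular $u$. Also $\Gamma_{uv}=o(1)$ for all pairs of regular nodes outside one set of $o(n^2)$ pairs.*

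*Proof.* Let $\sigma_u$ be the spectral measure of $M$ at a regular node $u$, and let $\sigma_u'$ be that of its ball. They share their first $R_n$ moments, and $\sigma_u'$ is supported in $[0,\zeta+\log n]$.

Let $\mathsf T$ be the Chebyshev polynomial of degree $\lfloor R_n/2\rfloor$ for this interval, with $\mathsf T(0)=1$. Then $\int\mathsf T^2d\sigma_u\le1$, while

$$\tau:=\mathsf T(-\varepsilon/2)\ge\tfrac12\exp\big((\log n)^{1/6}/C\big).$$

Hence $\sigma_u((-\infty,-\varepsilon/2])\le\tau^{-2}$. Enlarging $\mathcal I$ to $(-\infty,-\varepsilon/2]$ changes the entries in question by at most $\tau^{-2}/\delta_n=o(1)$, so we may assume that $\mathcal I$ is this half-line.

Consider the polynomial $h(y)=(1-\mathsf T(y)/\mathsf T(\lambda))/(y-\lambda)$. For $y>-\varepsilon/2$ it differs from $1/(y-\lambda)$ by at most $C|\mathsf T(y)|/\tau$. For $y\le-\varepsilon/2$ we have $|\mathsf T'/\mathsf T|\le R_n/\varepsilon$, and so $|h(y)|\le(R_n/\varepsilon)(1+\mathsf T(y)/\tau)$. Therefore

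$$\Gamma_{uu}=\int h\,d\sigma_u+O(R_n/\tau)=\int h\,d\sigma_u'+O(R_n/\tau)=g_u(\lambda)+o(1).$$

Finally, $\|\Gamma\|\le2/\varepsilon$, and Γ is Lipschitz in λ. Only $O(n\delta_n^{-3})$ pairs can have $|\Gamma_{uv}|>\delta_n$ at some point of a $\delta_n$-grid in $J$. ∎

Fix $r$ and $R$, and choose $r$ roots uniformly at random. Let $\mathcal N$ be the union of their $R$-balls, with boundary $U$. Whp it is a disjoint union of hypertrees, and its size is $O_P(1)$. Delete its hyperedges, and use primes for quantities in the resulting hypergraph $\mathcal G'$. Thus $M=M'+V$ with $V=\sum_{e\in\mathcal N}M_e$.

Revealing $\mathcal N$ inspects only the sets that contain an interior node. Given the labels and $\mathcal N$, the hypergraph $\mathcal G'$ is therefore an HSBM on the other nodes, and its law does not depend on $U$. This gives the following property, which plays the role of the local resampling in [14].

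> **(U)** Given the labels, $\mathcal G'$, the interior and the labeled shape of $\mathcal N$, the boundary nodes are uniformly random distinct non-interior nodes with the prescribed labels.

For a root $o$, let $w(u;\lambda)$ be the weight (10) on its ball with boundary values $g_u'(\lambda)$. Set it to zero for $u$ in the other balls.

**Lemma 6.** *For each root $o$, uniformly over eigenpairs $(\lambda,x)$ of $M$ with $\lambda\in J$ and over admissible $\mathcal I$,*

$$x_o=\sum_{u\in U}\big(w(u;\lambda)+o_P(1)\big)(P'x)_u,\qquad P'=\mathbf 1_{\mathcal I}(M').\tag{16}$$

*Proof.* From $(M'-\lambda)x=-Vx$ we get $x=P'x-\Gamma'Vx$. On the nodes of $\mathcal N$ this reads $(I+\Gamma'_{\mathcal N}V)x_{\mathcal N}=(P'x)_{\mathcal N}$. Interior nodes are isolated in $\mathcal G'$, so $P'x$ vanishes on them.

By (U) and Lemma 5, $\Gamma'_{\mathcal N}=\mathsf g+o_P(1)$, where $\mathsf g=\operatorname{diag}(g_u'(\lambda))$. By (8), $\mathsf g^{-1}+V\succeq\varepsilon I$. Hence

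$$(I+\mathsf gV)^{-1}=(\mathsf g^{-1}+V)^{-1}\mathsf g^{-1}=I-(\mathsf g^{-1}+V)^{-1}V$$

has norm $O_P(1)$. By (10), its $(o,u)$ entry is $w(u;\lambda)$. ∎

### C.2 There are boundedly many outliers

**Lemma 7.** *For every $\varepsilon>0$, the sequence $N(-2\varepsilon)$ is tight.*

*Proof.* Along a $\delta_n$-grid in $[-2\varepsilon,-\varepsilon]$, the quantity $1+N$ can more than double at most $\log_2(n+1)$ times. So there is a deterministic grid point $E=E_n$ such that whp

$$N(E+\delta_n)\le2N(E)+1 .\tag{17}$$

Take $r=1$ and fix $R$. For a constant $K_0$, put $\gamma=\varrho^{R/2}/K_0$. Call a node *good* if its $R$-ball is a hypertree with at most $K_0$ nodes and the errors in (16) are at most $\gamma/2$. For $K_0$ large, whp the fraction of bad nodes is as small as we wish. Let $\Pi=\mathbf 1_{(-\infty,E]}(M)$. Lemma 3 then gives, whp,

$$\sum_{o\text{ good}}\Pi_{oo}\ge N(E)/2 .\tag{18}$$

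Split $[-C_0,E]$ into $m$ equal intervals $J_l$ on which the weights of good nodes vary by at most $\gamma/2$. By compactness of $\mathcal F$, the number $m$ can be chosen independently of $n$. Let $w_l$ be the vector of weights at a point of $J_l$. Let $P_l'$ be the spectral projection of $M'$ on the $\delta_n$-neighborhood of $J_l$, and let $N_l$ be its rank. Then

$$\sum_lN_l\le2N',\qquad\text{where }N':=N'(E+\delta_n)\le N(E+\delta_n)+K_0$$

by interlacing. Apply (16) and Bessel's inequality in each interval. For good $o$ this gives

$$\Pi_{oo}\le2\sum_l\Big(\sum_{u,v\in U}w_l(u)w_l(v)(P_l')_{uv}+\gamma^2K_0\sum_{u\in U}(P_l')_{uu}\Big).$$

We average the right side using (U), on the likely event that every community has at least $2n/(3q)$ nodes. For $u\neq v$, the mean of $|(P_l')_{uv}|$ is at most $C\sqrt{N_l}/n$. For the diagonal terms, replace $w_l(u)$ by $w_l^0(u)$, which does not depend on the position of $u$. Given the other boundary nodes, the mean of $(P_l')_{uu}$ is at most $CN_l/n$. By (12) and Lemma 1, the average is at most

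$$\frac Cn\Big(\varrho^RN'+K_0^2\sqrt{mN'}\Big).$$

Divide by $N'+K$, where $K\ge K_0$, and sum over $o$. On the event that (17) and (18) hold and $N(E)\ge K$, we have

$$\sum_{o\text{ good}}\frac{\Pi_{oo}}{N(E+\delta_n)+2K}\ge\frac1{10}.$$

Markov's inequality yields

$$\mathbb P(N(E)\ge K)\le C\varrho^R+CK_0^2\sqrt{m/K}+o(1),$$

with $C$ independent of $R$. Choose $R$ large and then $K$ large. ∎

### C.3 The limiting law of the eigenvectors

Let $(\lambda_k,x^k)$, $k\le N$, be the orthonormal eigenpairs with $\lambda_k\le-\varepsilon$. Let $\pi_n$ be the empirical law over nodes $u$ of

$$\big(\psi_u,\ g_u,\ \sqrt n\,x^1_u,\dots,\sqrt n\,x^N_u\big)\in[q]\times\mathcal F\times\mathbb R^N .$$

For a law π on this space, define $\mathcal T\pi$ as follows. Sample the labeled 1-ball of $T$. Give each boundary node $j$ an independent pair $(g_j,X_j)$, drawn from π conditioned on its label. Return $(\psi_o,g_o,X_o)$, where $g_o$ is given by (9) and $X_o^k=\sum_jw(j;\lambda_k)X_j^k$.

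**Lemma 8.** *The bounded-Lipschitz distance between $\pi_n$ and $\mathcal T\pi_n$ tends to zero in probability.*

*Proof.* Take $R=1$ and $r$ roots. On the non-root nodes, $\mathcal G'$ is within $o(1)$ in total variation of the HSBM on $n-r$ nodes. It therefore suffices to show that the corresponding distance for $\mathcal G'$ has mean at most $o_r(1)+o(1)$, where $o_r(1)\to0$ as $r\to\infty$. Write $(\lambda_k,v^k)$ and $\pi'$ for its eigenpairs and empirical law.

Let $P'=\mathbf 1_{(-\infty,-\varepsilon/4]}(M')$. Its rank is $O_P(1)$ by Lemma 7, so (U) gives $P'_{uu}=O_P(1/n)$ for $u\in U$. Hence

$$\|(M-\lambda_k)v^k\|=\|Vv^k\|=O_P(n^{-1/2}).$$

Let $y^k$ be the projection of $v^k$ onto the eigenspaces of $M$ within $\delta_n$ of $\lambda_k$. Then $\|y^k-v^k\|=o_P(1)$. Apply Lemma 6, with $\varepsilon/2$ in place of ε, to the $O_P(1)$ eigenvectors that make up $y^k$. Since $|(P'y^k)_u-v^k_u|\le\sqrt{P'_{uu}}\,\|y^k-v^k\|$, each root satisfies

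$$\sqrt n\,y^k_o=\sum_{u\in U}w(u;\lambda_k)\sqrt n\,v^k_u+o_P(1).$$

By Lemma 1, $g_o$ is obtained from the values $g_u'$ by (9), up to $o_P(1)$.

Put $\Xi_u=(\psi_u,g_u,\sqrt n(y^k_u)_k)$. We compute the empirical law of Ξ over the roots in two ways. Both use the law of large numbers in the bounded-Lipschitz metric, which is uniform over tight families.

First condition on the non-root part of $\mathcal G'$. The labels and hyperedges of the roots are then fresh. The $r$ vectors $\Xi_o$ are, up to $o_P(1)$, independent samples from $\mathcal T\pi'$. So their empirical law is within $o_r(1)+o(1)$ of $\mathcal T\pi'$ in mean.

Next condition on the original hypergraph, so that the roots are uniform nodes. Consider the vectors $(\psi_u,g_u,\sqrt n(x^l_u)_l)$, where $x^l$ ranges over the $O_P(1)$ eigenvectors of $M$ below $-\varepsilon/2$. These do not depend on the roots, and $\Xi_u$ is their image under a single map with Lipschitz constant $1+o_P(1)$. So the empirical law of Ξ over the roots is close, in the same sense, to its empirical law over all nodes. The latter is within $o_P(1)$ of $\pi'$, because $\|y^k-v^k\|=o_P(1)$ and $g_u=g_u'$ for all but $o(n)$ nodes. ∎

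**Lemma 9.** *For all $\varepsilon,\gamma>0$, whp the eigenvalues of $M$ that are at most $-\varepsilon$ can be matched injectively to indices $a\in\mathcal A$, each lying within γ of its $z_a$.*

*Proof.* Suppose that this fails with probability bounded below along a subsequence. By Lemmas 1, 3, 7 and 8, we can select deterministic labeled hypergraphs of growing size for which the matching fails and the following hold:

- $N$ is constant, and each $\lambda_k$ converges.
- $\pi_n$ converges to a law π with $\pi=\mathcal T\pi$, where $\mathcal T$ uses the limiting eigenvalues.
- Under π, the label ψ is uniform and independent of $g$, and $g$ has its law on $T$.
- $\mathbb EX^kX^l=\mathbf 1\{k=l\}$, by the uniform integrability in Lemma 3.

Fix one limiting eigenvalue $z$. Let $X$ be a linear combination of the $X^k$ with $\lambda_k\to z$, and define signed measures

$$\nu_a(h)=\mathbb E\big[X\,\varphi_a(\psi)\,h(g(z))\big],\qquad a\in[q].$$

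Substitute $X=\sum_jw(j;z)X_j$ and mark the child $j$. If it belongs to a κ-hyperedge, then $\mathbb E[\varphi_a(\psi_o)\mid\psi_j]=\theta_a^{(\kappa)}\varphi_a(\psi_j)$. The values $g$ of the other children are independent of the labels. The computation behind (11) therefore gives $\nu_a(h)=\nu_a(L_{a,z}h)$.

The map $X\mapsto(\nu_a)_a$ is injective. Indeed, if all $\nu_a$ vanish, then $\mathbb E[X\mid\psi,g(z)]=0$. Iterating $\pi=\mathcal T\pi$ represents $X$ in law as $\sum_{|u|=R}w(u;z)X_u$, with boundary pairs that are independent given the labeled ball. The cross terms in the second moment vanish. By (12) and Lemma 1,

$$\mathbb EX^2\le\mathbb E\sum_{|u|=R}w^0(u;z)^2\,\mathbb E[X^2\mid\psi=\psi_u]\le Cq\varrho^R\,\mathbb EX^2 .$$

Taking $R$ large gives $X=0$.

By Lemma 2(c), the number of $\lambda_k$ tending to $z$ is at most the number of $a$ with $\Lambda_a(z)=1$, that is, with $z_a=z$. The matching therefore exists for large $n$, which is a contradiction. ∎

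## D. Proofs of the theorems

### D.1 Proof of Theorem 1

Let $h\ge0$ be a continuous function with small support around a point $z<0$, and with $h(z)=1$. By Lemma 4, the matrix $\langle\hat\varphi_a,h(M)\hat\varphi_{a'}\rangle$ converges to a diagonal matrix. Its entries are positive for all $a$ with $z_a=z$. So whp $M$ has at least that many eigenvalues near $z$. Together with Lemma 9, this proves part 1.

Part 2 now follows from Lemma 4, with $m_a=\mu_a((-\infty,0))$.

For part 3, note that $\Phi_1\ge\Phi_a$, so $1\in\mathcal A$ and the range of $P$ has dimension at least two. Choose a unit vector $x$ in it that is orthogonal to the constant vector. The vectors $P\hat\varphi_a/\sqrt{m_a}$, $a\in\mathcal A$, form an asymptotically orthonormal basis of this range. Hence

$$\sum_{a\ge2}\langle x,\hat\varphi_a\rangle^2\ge m-o_P(1),\qquad m=\min_{a\in\mathcal A}m_a .$$

Clip the entries of $\sqrt n\,x$ to $[-K,K]$, obtaining values $\tilde x_i$. By Lemma 3, a large constant $K$ makes this change $x$ by at most $\sqrt m/2$ in norm. The community averages of $\tilde x$ then differ by at least a positive constant. Select each node $i$ independently with probability $(1+\tilde x_i/K)/2$. The law of large numbers completes the proof. ∎

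### D.2 Proof of Theorem 2

Since $\theta_1^{(\kappa)}=1$, definition (2) gives $\Phi_1=\min\{\eta,\alpha/\eta\}$. It also gives the last assertion of the theorem and the first bound in (6). The second bound in (6) follows from $t_{ej}\le1/\eta$.

For $z<0$ we have $\sum_vG_z(o,v)^2\le z^{-2}$, since the truncations of $M$ on $T$ are positive semidefinite. By Cauchy–Schwarz, $F_\ell(z)\le\mathrm{SNR}_{\rm KS}^{\ell/2}/|z|$. So $\Lambda_a(z)^2\le\mathrm{SNR}_{\rm KS}$, and letting $z\uparrow0$ gives the third bound.

For (5), take $z=0$ and mark a path in $T$. At a step $(e,j)$ of the path,

$$t_{ej}=\frac{\eta}{(\eta+S)(\eta+c_j)+c_j},\qquad X\le c_j\le X+1 .$$

Here $S\sim S_{|e|}$ and $X\sim c$ are the contributions of the branches off the path. They are independent of each other and from step to step. Replacing $X$ by $X+1$ multiplies the denominator by at most $1+2/\eta$. It follows that

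$$\frac\eta{\eta+2}\sum_\kappa\omega_\kappa\theta_a^{(\kappa)}\le\Phi_a\le\sum_\kappa\omega_\kappa\theta_a^{(\kappa)},\qquad\omega_\kappa=\mathbb E\frac{\alpha_\kappa\,\eta}{(\eta+S_\kappa)(\eta+c)+c},\tag{19}$$

with $S_\kappa$ and $c$ independent. The integrand is convex and decreasing in each variable. By Jensen's inequality and (14),

$$\omega_\kappa\ge\frac{\alpha_\kappa\eta}{(\eta+(\kappa-2)p)(\eta+\bar c)+\bar c}=\frac{\alpha_\kappa(1-p)}{\eta+(\kappa-1)p}=:\bar\omega_\kappa .$$

This proves the lower bound in (5).

By (3), $\sum_\kappa\bar\omega_\kappa=\Phi_1$. Applying (19) with $a=1$ gives $\sum_\kappa(\omega_\kappa-\bar\omega_\kappa)\le2\Phi_1/\eta\le2$. Every term of this sum is nonnegative, so the upper bound follows. ∎

### D.3 Proof of Theorem 3

Take $\eta=\sqrt d$. If $p>0$, then (3) gives $\eta\le(1-p)(\eta+d'/p)$. So in all cases $p\le\sqrt{d'/\eta}$. Keeping only the term $\kappa=2$ in (4), the bound (5) gives

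$$\Phi_a(\eta)\ge\theta_a^{(2)}\,\eta\,\frac{(1-p)\eta^2}{(\eta+1)(\eta+2)}\ge\theta_a^{(2)}\,\eta\,(1-p-3/\eta).$$

For the second assertion, take the symmetric two-community model with $\mathcal K=\{2,\kappa\}$ and

$$\theta_2^{(2)}=\sqrt{(1+\gamma)/d},\qquad\theta_2^{(\kappa)}=0,\qquad d^{(\kappa)}=1 .$$

Then $\mathrm{SNR}_{\rm KS}=1+\gamma$. For $d$ large, $\Phi_2(\sqrt d)>1$ for every κ. Finally, $\mathrm{SNR}_{\rm NB}=(1+\gamma)d/(d+\kappa-1)$ is less than γ once κ is large. ∎

### D.4 Proof of Theorem 4

Use labels in $\{\pm1\}^r$, and set

$$\beta=4r+2,\qquad\eta_j=\beta^{2j},\qquad\kappa_j=\eta_j^2+1\qquad(1\le j\le r).$$

Let the $\kappa_j$-hyperedges follow the symmetric two-community model on the $j$-th coordinate, with mean degree one and signal $\beta/\eta_j$. The characters of $\{\pm1\}^r$ form a common eigenbasis. The $j$-th coordinate has signal $\beta/\eta_j$ at order $\kappa_j$ and zero at the other orders. All remaining nonconstant characters have zero signal.

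Write $\Phi_{(j)}$ for the quantity (2) of the $j$-th coordinate. By (6),

$$\Phi_{(j)}(\eta)\le\beta\min\{\eta/\eta_j,\ \eta_j/\eta\}.$$

So partition $j$ can be detected only for $\beta^{2j-1}<\eta<\beta^{2j+1}$, and these intervals are disjoint.

Now take $\eta=\eta_j$, and evaluate the left side of (3), divided by η, at $p=2r/\eta$. The orders below $\kappa_j$ contribute at most $\sum_{i<j}\eta_i^2/\eta_j^2<1/6$. The order $\kappa_j$ contributes at most $1/(1+2r)\le1/3$. Each larger order contributes at most $1/(2r)$. The total is less than one, so the root of (3) satisfies $p\le2r/\eta\le1/12$. Since $\eta\ge36$, the bound (5) gives

$$\Phi_{(j)}(\eta_j)\ge\frac{36}{38}\cdot\frac{11}{12}\cdot\frac{\beta}{1+2r}>1 .$$

Thus partition $j$ is detected at $\eta_j$. At the bulk edge, $\sqrt\alpha\le2\eta_r$ gives $\Phi_{(r)}(\sqrt\alpha)\ge\beta/2>1$, so the partition carried by the largest order is the one detected there. ∎
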